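# Lexicographic Fairness in WDM Optical Cross-connects: A Proof by One Cut Argument

Claude

*Autonomous unpublished manuscript*

***Abstract*— Mohanty and Bhuyan proved that lexicographically optimal (LEX) and worst-case fair lexicographically optimal (W-LEX) channel allocations can be computed in polynomial time. Their theorem concerns equally weighted channels competing for one output. It allows arbitrary wavelength-conversion rules and extends to single-sink unit capacity networks. We give a short, self-contained proof in the same generality. Sessions take turns, largest demand first, and each turn seeks one augmenting path. Counting the edges across a cut gives one inequality, from which both LEX and W-LEX follow. The proof uses no costs, exchange arguments or matroid theory. We also derive the two original min-cost flow reductions from this inequality.**

## I. INTRODUCTION

An optical cross-connect (OXC) in a wavelength division multiplexing (WDM) network assigns incoming channels to outgoing wavelengths. Each channel can be converted only to certain wavelengths, so an assignment is a bipartite matching. Channels are grouped into sessions, which should be served as evenly as possible. LEX maximizes the smallest allocation to a session, then the second smallest, and so on. W-LEX asks for a LEX solution whose largest unmet demand is least.

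Mohanty and Bhuyan [1] solve both problems by reduction to min-cost flow. They encode LEX in exponentially growing costs and W-LEX in exponentially small perturbations of those costs. The optimization itself is left to a min-cost flow algorithm. More general theories, reviewed in Section II, reach LEX through polymatroids or through exchanges between two allocations.

**Our Contributions** We prove the following result using only graph search and counting.

*Main Theorem:* Consider a single-sink unit capacity network with $M$ edges, in which the sessions request $N$ channels in total. An integral flow solving both LEX and W-LEX can be found with $N$ graph searches, in $O(NM)$ time. In particular, this holds at an OXC output with arbitrary conversion rules.

The proof consists of Fact 3.1, Lemma 3.2 and the two short deductions in Section IV. It invokes no outside theorem. Section V, which the proof does not need, recovers the min-cost flow formulations and the running times stated in [1].

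## II. BACKGROUND, NOTATION AND PRELIMINARIES

Megiddo [2] studied lexicographically optimal fractional flows, and Fujishige [3] extended the theory to polymatroids. Integer versions follow from the work of Federgruen and Groenevelt [4], Tamir [5], and Frank and Murota [6]. To apply these results, one shows that the feasible allocations form a polymatroid and then uses an optimality theorem for polymatroids.

The closest algorithm is Yankee Swap, due to Viswanathan and Zick [7]. Algorithm 1 below is its network version, with priority given to larger demands, and we do not claim it as new. The analysis in [7] uses an existence theorem of Babaioff, Ezra and Feige [8], a transfer-path lemma, and two nested extremal counterexamples. The later analysis in [9] removes the first of these ingredients and keeps the others. Those papers treat general matroid rank valuations. For networks, we replace all three ingredients by a cut count.

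Our tools are classical. Lemma 3.2 is the network case of the prefix optimality of greedy algorithms, due to Gale [10] and Edmonds [11]. We prove it directly with the cut of Ford and Fulkerson [12] and the familiar observation that a failed augmenting search stays failed. The truncated sums in Fact 3.1 come from majorization theory [13]. What we add is the direct combination of these tools, together with the observation that ordering the sessions by demand makes the same inequality settle W-LEX.

### A. Fairness criteria

There are $n$ sessions with integer demands $R=(R_1,\dots,R_n)$, numbered so that
$$R_1\ge R_2\ge\dots\ge R_n\ge 1 .$$
Put $N=\sum_i R_i$. An allocation is an integer vector $y$ with $0\le y_i\le R_i$.

*Definition 2.1:* (Lexicographic Comparison) Let $\hat u$ denote the vector $u$ sorted in ascending order. We write $u\succeq w$ if $\hat u=\hat w$, or if $\hat u$ is larger at the first position where $\hat u$ and $\hat w$ differ.

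*Definition 2.2:* (LEX and W-LEX) A feasible allocation $x$ solves LEX if $x\succeq y$ for every feasible $y$. It solves W-LEX if it solves LEX and minimizes $\max_i(R_i-x_i)$ among the LEX solutions.

Unserved sessions appear as zeros, so a LEX solution serves as many sessions as possible.

### B. Network and OXC model

Let $G$ be a directed graph with $M$ unit capacity edges, a sink $t$, and a separate vertex $v_i$ for each session. Parallel edges are allowed. No edge enters $v_i$, and $R_i$ edges leave it, one for each requested channel.

A *flow* is a set $F$ of edges with equal in-degree and out-degree at every vertex other than $t,v_1,\dots,v_n$. Its allocation $y$ counts the edges of $F$ leaving each $v_i$. Such allocations are called *feasible*. For a vertex set $X$ with $t\notin X$, summing out-degree minus in-degree over $X$ gives
$$\sum_{v_i\in X}y_i=\#\{\text{edges of }F\text{ leaving }X\}-\#\{\text{edges of }F\text{ entering }X\}. \tag{1}$$

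An OXC output is described by a bipartite *request graph* $(A,B,E)$. Here $A$ is the set of $N$ incoming channels, $B$ is the set of outgoing wavelengths, and $E$ lists the permitted conversions. To obtain $G$, direct $E$ from $A$ to $B$, add an edge from each $v_i$ to each of its channels, and add an edge from each $b\in B$ to $t$. The flows of $G$ then correspond exactly to the matchings of the request graph.

*Example:* Take sessions $\{a_1,a_2\}$, $\{a_3,a_4\}$, $\{a_5\}$ and $E=\{a_1b_1,\,a_5b_1,\,a_2b_2,\,a_3b_2,\,a_4b_3\}$. The maximum matching $\{a_1b_1,a_3b_2,a_4b_3\}$ has allocation $(1,2,0)$. The matching $\{a_2b_2,a_4b_3,a_5b_1\}$ has allocation $(1,1,1)$ and solves LEX.

## III. A FAIR-SHARE ALGORITHM BASED ON ROUND-ROBIN AUGMENTATION

The *residual graph* $G_F$ is $G$ with the edges of $F$ reversed. To *augment* along a simple path from $v_i$ to $t$ in $G_F$, add its unreversed edges to $F$ and remove its reversed edges from $F$. This raises the net outflow at $v_i$ by one and preserves it at every interior vertex of the path, including other session vertices. The result is a flow in which session $i$ has one more channel and all other allocations are unchanged.

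---
**Algorithm 1** Solving LEX and W-LEX

```
F ← ∅
for k = 1, ..., R_1 do                               /* round k */
    for each i with R_i ≥ k, in increasing order do  /* turn (k,i) */
        if G_F has a path from v_i to t then
            augment along a simple such path
return F
```
---

There are $N$ turns, each taking one graph search, so the running time is $O(NM)$. From now on, $x$ denotes the final allocation.

We first record a test for lexicographic comparison.

*Fact 3.1:* Let $u,w\in\mathbb Z^n$. If $\sum_i\min(u_i,k)\ge\sum_i\min(w_i,k)$ for every entry $k$ of $w$, then $u\succeq w$.

*Proof:* Otherwise $\hat u_p<\hat w_p$ at the first position $p$ where the sorted vectors differ. Take $k=\hat w_p$. Then $\min(\hat u_q,k)\le\min(\hat w_q,k)$ for every $q$, since the two sides agree for $q<p$ and the right side is $k$ for $q\ge p$. The inequality is strict at $q=p$, so summing contradicts the hypothesis. ■

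Say that an allocation $y$ *covers* turn $(k,i)$ if $y_i\ge k$. For a set $P$ of turns, let $y(P)$ be the number of turns in $P$ that $y$ covers. A *prefix* is an initial segment of the sequence of turns.

*Lemma 3.2:* For every prefix $P$ and every feasible $y$, we have $y(P)\le x(P)$.

*Proof:* Pause the algorithm after $P$. Let $c_i$ be the number of turns that session $i$ has taken, let $F$ be the current flow, and let $z$ be its allocation. Each turn adds at most one channel and allocations never fall, so $z_i\le\min(x_i,c_i)$.

Call a vertex *blocked* if it cannot reach $t$ in the residual graph. At any time, no residual edge leaves the set of blocked vertices. An augmenting path avoids this set, so it changes no edge incident with it. Thus a blocked vertex stays blocked.

Let $X$ be the set of vertices blocked at the pause. If $v_i\notin X$, then session $i$ has succeeded in all its turns, so $z_i=c_i$. Since no edge of $G_F$ leaves $X$, the flow $F$ contains every edge of $G$ leaving $X$ and no edge entering $X$. It therefore maximizes the right side of (1), which gives $\sum_{v_i\in X}y_i\le\sum_{v_i\in X}z_i$. Hence
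$$y(P)=\sum_i\min(y_i,c_i)\le\sum_{v_i\in X}y_i+\sum_{v_i\notin X}c_i\le\sum_i z_i\le\sum_i\min(x_i,c_i)=x(P).\quad\blacksquare$$

## IV. OPTIMALITY OF THE ALLOCATION

### A. The general case (LEX)

*Theorem 4.1:* The allocation $x$ solves LEX.

*Proof:* For $k\ge0$, let $P_k$ be the prefix consisting of all rounds numbered at most $k$. Every allocation $y$ satisfies $y(P_k)=\sum_i\min(y_i,k)$. Lemma 3.2 and Fact 3.1 therefore give $x\succeq y$ for every feasible $y$. ■

Taking all turns as the prefix shows that $x$ also maximizes the throughput $\sum_i x_i$.

### B. The worst-case fair case (W-LEX)

*Theorem 4.2:* Every LEX solution $y$ satisfies $x-R\succeq y-R$. In particular, $x$ solves W-LEX.

*Proof:* Both $x$ and $y$ solve LEX, so $\hat x=\hat y$, and thus $y(P_k)=x(P_k)$ for all $k$.

Fix an integer $d\ge0$. Let $Q_{k,d}$ be the set of turns $(k,i)$ of round $k$ with $k\le R_i-d$. Larger demands go first, so $P_{k-1}\cup Q_{k,d}$ is a prefix. Applying Lemma 3.2 to it and cancelling $y(P_{k-1})=x(P_{k-1})$ gives $y(Q_{k,d})\le x(Q_{k,d})$. Summing over $k\ge 1$ yields
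$$\sum_{i:\,R_i>d}\min(y_i,R_i-d)\le\sum_{i:\,R_i>d}\min(x_i,R_i-d).$$
We may include the sessions with $R_i\le d$, since each contributes $R_i-d$ to both sides. Subtracting $\sum_iR_i$ then gives
$$\sum_i\min(y_i-R_i,-d)\le\sum_i\min(x_i-R_i,-d).$$
Every entry of $y-R$ has the form $-d$ with $d\ge0$, so Fact 3.1 gives $x-R\succeq y-R$. Comparing smallest entries shows that $\max_i(R_i-x_i)\le\max_i(R_i-y_i)$. ■

This proves the Main Theorem. It also proves the refinement noted in [1]: among LEX solutions, $x$ minimizes the largest unmet demand, then the second largest, and so on.

## V. FURTHER CONSEQUENCES

### A. The min-cost flow reductions

Theorems 4.1 and 4.2 of [1] are stated for the following network, with particular costs.

*Construction:* Give the edges of $G$ cost zero. Add a source $s$, with a zero-cost edge of capacity $N$ to each $v_i$. Add $N$ unit capacity *bypass* edges from each $v_i$ to $t$, with costs $w_{1,i}\ge\dots\ge w_{N,i}>0$. We seek an integral flow of value $nN$ and minimum cost. For $k\le R_i$, call $w_{k,i}$ the *weight* of turn $(k,i)$.

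*Corollary 5.1:* Suppose the weights are nonincreasing along the sequence of turns and drop strictly between rounds. Then every integral min-cost flow, restricted to $G$, solves LEX. If the weights also drop strictly within a round whenever the demand does, every such flow solves W-LEX.

*Proof:* Every flow of $G$, with allocation $y$, extends to the new network by using $N-y_i$ bypass edges at each $v_i$. All integral flows of value $nN$ arise in this way. The cheapest extension leaves the $y_i$ most expensive bypass edges at $v_i$ unused. Minimizing cost therefore means maximizing the total weight of the covered turns.

Let $\omega_\ell$ be the weight of the $\ell$th turn, put $\omega_{N+1}=0$, and let $T_\ell$ be the prefix of length $\ell$. The covered weight is
$$\sum_{\ell=1}^N(\omega_\ell-\omega_{\ell+1})\,y(T_\ell).$$
By Lemma 3.2, a maximizer $y$ has $y(T_\ell)=x(T_\ell)$ whenever $\omega_\ell>\omega_{\ell+1}$. Under the first hypothesis, this gives equality on every $P_k$. Under the second, it also gives equality on every $P_{k-1}\cup Q_{k,d}$. These are the only prefixes used in Theorems 4.1 and 4.2, so their proofs apply with $y$ in place of $x$. ■

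In our indexing, the LEX costs of [1] are $w_{k,i}=N^{N-k}$. The W-LEX costs add $N^{R_i-k-N-1}$ when $k\le R_i$. For $N\ge2$, this added term lies in $(0,1)$ and increases strictly with $R_i$. For $N=1$ there is only one turn. The respective hypotheses thus hold, and both theorems of [1] follow. The integer costs $w_{k,i}=N(N-k)+R_i\le N^2$ also satisfy both hypotheses.

### B. Computational complexity for request graphs

Suppose $E\neq\emptyset$. Isolated vertices of the request graph lie on no augmenting path, so each search needs to examine at most $3|E|$ edges. Algorithm 1 therefore takes $O(N|E|)$ time. This is $O(N^2)$ for bounded conversion degree, as stated in [1, Section V].

The procedure offered for that bound in [1] (Algorithm 2 there) can miss the optimum. It starts from any maximum matching and uses only alternating paths between sessions whose allocations differ by at least two. In our Example, start from the matching with allocation $(1,2,0)$. The only alternating paths from an unmatched channel to a matched one are $a_5b_1a_1$ and $a_2b_2a_3$. Both have difference one, so the procedure stops. Algorithm 1 avoids this problem because its paths may pass through session vertices.

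For dense request graphs with $|B|\le N$, [1] also states an $O(N^{2.5})$ bound. We can recover it with one outside result, used only here. Bosek, Leniowski, Sankowski and Zych [14] consider a bipartite graph with $\nu$ vertices and $\mu$ edges, in which the vertices of one side arrive one at a time with their edges. They maintain a maximum matching in total time $O(\sqrt\nu\,\mu)$.

Let the fixed side consist of $B$ and a copy $a'$ of each channel $a$. First the channels arrive, each adjacent to its own copy and to its neighbors in $B$. Then the turns arrive in order, each adjacent to the copies of all channels of its session. This graph has $O(N)$ vertices and $O(N^2)$ edges.

Suppose $c_i$ turns of session $i$ are present, and fix a matching from $A$ to $B$ with allocation $y$. At most $\min(R_i,\,R_i-y_i+c_i)$ copies from session $i$ can then be matched. This bound is attained by giving the unmatched channels their own copies and offering the remaining copies to the turns. The largest extension thus has size $N+\sum_i\min(y_i,c_i)$.

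By Lemma 3.2, the maximum matching size after a prefix $P$ is therefore $N+x(P)$. The successive sizes reveal which turns $x$ covers, and so determine $x$. A second run with only those turns, so that $c=x$, returns a matching with $y\ge x$. Since $x$ has maximum throughput, $y=x$. The two runs take $O(N^{2.5})$ time.

## VI. CONCLUSIONS

In a single-sink unit capacity network, round-robin augmentation covers as many turns of every prefix as any feasible allocation does. The prefixes that end between rounds give LEX. Those that end where the demand drops give W-LEX. Weighted sums over all prefixes give the min-cost flow theorems of Mohanty and Bhuyan.
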